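# Sparse Neighborhood Graphs on Random Data: Shell Structure, Exact Degree, and the Critical Pruning Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Neighborhood Graph (SNG) with pruning parameter $\alpha>1$ is the exact form of the DiskANN index. We determine its structure on $n$ random points of a sphere of dimension $d=\Theta(\log n)$. Although the pruning rule has no layers, it produces a hierarchy. At almost every vertex, the edges fall into finitely many shells separated by empty gaps, and the shell radii obey an explicit recursion. We find the size of each shell, and hence the out-degree, up to polylogarithmic factors. No $\alpha$-navigable graph is sparser at almost every vertex by more than such a factor. The proof follows the pruning process with martingales and controls their errors through spherical harmonics. We also find a critical value $\alpha^*<1.3066$. Above it, greedy search finds the exact nearest neighbor from every entry point in $O(1)$ moves. Below it, polynomially many entry points fail, whatever the truncation parameter.

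## 1 Introduction

Graph indexes such as HNSW [10] and DiskANN [13] answer a nearest neighbor query by walking toward it along stored edges. They choose the edges by the SNG rule of Arya and Mount [1]: scan the candidates by increasing distance, and keep one unless an earlier choice blocks it. DiskANN relaxes blocking by a factor $\alpha>1$ and stops after $R$ edges.

Ma et al. [9] proposed studying this scan as a stochastic process. They asked how many edges it keeps, how quickly search converges, and how $R$ should depend on $\alpha$ and $n$. They give a degree bound $O(n^{2/3+\epsilon})$, with constants depending on the dimension. The worst-case bound of Indyk and Xu [6] is exponential in the doubling dimension, with base $4\alpha$. Neither determines the degree when the dimension grows with $\log n$.

The difficulty lies in the long edges. Short edges survive because no data point could block them, so a volume computation counts them. A long edge survives only because all of its many possible blockers were themselves pruned. Edges of similar length form a spherical code, and the general upper and lower bounds for such codes are exponentially far apart. One therefore has to follow the process itself.

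Our contributions are the following.

- **Shells and degree (Theorem 1).** Measure an edge of angle $\psi$ by $r=\tan(\psi/2)$. Edges occur in shells with radii
$$r_{k+1}=\frac{\alpha^2r_k}{\alpha^2-1-r_k^2}.$$
We determine the shell sizes and the degree up to polylogarithmic factors.
- **Optimality (Theorem 2).** At almost every vertex, the SNG is within a polylogarithmic factor of the sparsest $\alpha$-navigable graph.
- **Search (Theorem 3).** With $\lambda=n^{-1/d}$, greedy search undergoes a transition at
$$\alpha^*=\Big(1+\sqrt{(1-\lambda^2)/(2-\lambda^2)}\Big)^{1/2}.$$
- **Truncation (Section 6).** We identify the values of $R$ that preserve the hierarchy and those that suffice for search.

Sections 2 and 3 give the model and the framework. Sections 4, 5 and 6 treat degree, search and truncation. Section 7 discusses earlier work and Section 8 concludes.

## 2 Nearest Neighbor Search and Sparse Neighborhood Graphs

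### 2.1 Data Model

Fix $\alpha>1$ and $\lambda\in(0,1)$. Let $d\to\infty$ and $n=\lceil\lambda^{-d}\rceil$. The dataset $P$ consists of $n$ independent uniform points of $S^d\subset\mathbb R^{d+1}$. The typical nearest neighbor angle is then $\arcsin\lambda+o(1)$.

Constants $c,C>0$ and implied constants never depend on $d$, which is always assumed large. We write $X\approx Y$ if $d^{-C}Y\le X\le d^CY$, and put $w=(\log d)/d$.

### 2.2 Greedy Search

Given a query $q$, greedy search moves to the out-neighbor closest to $q$. It stops when no out-neighbor is closer than the current vertex.

### 2.3 Graph Construction

At a vertex $p$, the point $y$ *blocks* $x$ if $\alpha\|y-x\|\le\|p-x\|$. The SNG scans $P\setminus\{p\}$ by increasing distance from $p$. It selects each point that no previously selected point blocks, and the selected points are the out-neighbors of $p$. The truncated SNG keeps the first $R$ of them.

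A graph is *$\alpha$-navigable* if, for all distinct $p,x\in P$, some out-neighbor of $p$ blocks $x$ (possibly $x$ itself). The untruncated SNG has this property.

## 3 Probabilistic Framework

**Coordinates.** Fix $p$. Write a point at angle $\psi$ from $p$ as $(r,\theta)$, with *radius* $r=\tan(\psi/2)$ and direction $\theta\in S^{d-1}$. The radius serves as the time of the pruning process.

| Symbol | Meaning |
|---|---|
| $\sigma$ | uniform probability on $S^{d-1}$ |
| $\mathrm{Cap}(\theta,a)$, $\mu(a)$ | $\{\omega:\langle\theta,\omega\rangle\ge a\}$ and its measure |
| $\ell(r)$ | $2r/(1+r^2)=\sin\psi$ |
| $\Lambda$ | $n$ times the law of the radius; $\Lambda(dr)=\Theta(\sqrt d)\,n\,\ell(r)^d\,dr/r$ |
| $\beta$, $b(r)$ | $1-\alpha^{-2}$ and $1-(1+r^2)/\alpha^2$ |
| $A(r)$ | $(1+b(r))/2$ |
| $h(r)$ | $\ell(r)\sqrt{1-A(r)^2}$ |

For $y=(s,\omega)$ and $x=(t,\theta)$, stereographic projection gives
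$$\|x-y\|^2=\frac{4\|t\theta-s\omega\|^2}{(1+s^2)(1+t^2)}.$$
Hence $y$ blocks $x$ exactly when
$$\langle\theta,\omega\rangle\ge a(s,t):=\frac{s^2+b(s)t^2}{2st}.$$
Direct expansion gives
$$a(s,t)-A(s)=\frac{(t-s)(b(s)t-s)}{2st},\tag{1}$$
$$a(s,t)-A(t)=\frac{(t-s)\big(\beta t-(1-t^2/\alpha^2)s\big)}{2st}.\tag{2}$$

The function $a(s,t)$ decreases in $s$ while $s^2<\beta t^2$. It is positive if $s\le t$ and $A(t)>0$, because its numerator is affine in $s^2$ and positive at $s=0$ and $s=t$.

For $s\le t\le1$, put $\rho=s/t$ and $g=\ell(s)/\ell(t)$. Then $\rho\le g\le1$, and
$$a(s,t)=\frac{\rho+1/\rho}{2}-\frac{1-b(t)}{2g}\ \ge\ \frac{g+b(t)/g}{2}.\tag{3}$$
Finally, with $z=r^2/(1+r^2)$,
$$h(r)^2=\frac{4z}{\alpha^2}-\frac{z}{\alpha^4(1-z)}.\tag{4}$$
In particular $h'>0$ on $(0,1]$.

The *lune* of $x$ is the set of points that are closer to $p$ than $x$ is and that block $x$. If the lune contains no data point, then $x$ is selected.

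**Lemma 1 (Lunes).** For $s\le t\le1$, we have $\ell(s)\sqrt{(1-a(s,t)^2)_+}\le h(t)$, strictly if $s<t$. The expected number of data points in the lune of a point of radius $t\le 1$ is $O(\sqrt d)\,(h(t)/\lambda)^{d-1}$.

*Proof.* Write $b=b(t)\in(-1,1)$. If $g^2+b\ge0$, then (3) gives $g^2(1-a^2)\le g^2-(g^2+b)^2/4$. The right side increases strictly in $g$, up to $1-A(t)^2$ at $g=1$. Otherwise $g^2<-b<1-A(t)^2$. For the second claim, integrate $\mu(a(s,t))\Lambda(ds)$ using Lemma A1. ∎

**Shells.** In Section 4 we assume $\lambda<h(1)$, that is, $\lambda^2+\beta^2<1$. Otherwise Lemma 1 already shows that the typical degree is $n^{1-o(1)}$.

Define $r_0<r_1<1$ by $\ell(r_0)=\lambda$ and $h(r_1)=\lambda$. For $k\ge 1$, set
$$r_{k+1}=\begin{cases}r_k/b(r_k)&\text{if }b(r_k)>0,\\ \infty&\text{otherwise.}\end{cases}$$
Let $m$ be the largest integer such that every $1\le k\le m$ satisfies $r_k<\infty$, $A(r_k)>0$ and $h(r_k)\ge\lambda$. Put
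$$A_k=A(r_k),\qquad D_k=(1-A_k^2)^{-d/2}\qquad(1\le k\le m).$$
Thus $D_1=(\ell(r_1)/\lambda)^d$ and $D_1>\dots>D_m$.

## 4 Degree Bounds

**Preview.** We show that about $D_k$ edges are selected near radius $r_k$, and none between consecutive shells.

Before $r_1$, lunes are mostly empty and almost everything is selected. The selected points then block all directions. By (1), the cap blocked by a point of radius $r_k$ first grows with the target radius, and returns to its original size exactly at $r_{k+1}$. At that radius directions reopen and a new burst of selections begins.

Section 4.1 rules out holes in this picture. Section 4.2 solves the deterministic model, and Sections 4.3 and 4.4 show that the random process follows it.

### 4.1 Geometry of the Pruning Regions

A very close neighbor of $p$ can suppress a patch of the first shell, which might let later points through. The next lemma shows that such holes are too small to contain data. Its proof is in Appendix B. Put $\kappa(s)=a(s,r_1)/A_1$.

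**Lemma 2 (Holes are small).** Let $r_0\le s\le r_1\le t\le r_2$ with $t<\infty$. If $\kappa(s)\le\min\{1,a(s,t)\}$, then
$$\ell(s)\ell(t)\sqrt{1-\kappa(s)^2}<\lambda^2 .$$

We choose small constants $\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3$ in this order. Let $I=[r_0-\varepsilon_1,\,2/r_0]$. To fill the holes, define
$$a^*(s,t)=\begin{cases}\min\{a(s,t),\,\kappa(s)-\varepsilon_1\}&\text{if }s\le r_1\le t\le r_2+\varepsilon_1,\\ a(s,t)&\text{otherwise.}\end{cases}$$
For small $\varepsilon_1$, the minimum equals $a$ near $s=r_1$ and near $t=r_1$. Hence $a^*$ is Lipschitz on $I^2$ away from the line $t=r_2+\varepsilon_1$. It is bounded below by a positive constant for $s\le t\le r_m+o(1)$.

By Lemma 2 and compactness, there is $c_0>0$ such that, for all small $\varepsilon_1$ and all $s,t\in I$,
$$a^*(s,t)<\min\{1,a(s,t)\}\ \Longrightarrow\ \ell(s)\ell(t)\sqrt{1-a^*(s,t)^2}\le(1-c_0)\lambda^2.\tag{5}$$
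We also require $\ell(r_0-\varepsilon_1)>(1-c_0)\lambda$.

Let $\mathcal E$ be the event that all data radii lie in $I$ and that replacing $a$ by $a^*$ changes no blocking relation between data points. By (5) and a first moment bound,
$$\Pr(\mathcal E)\ge1-e^{-cd}.\tag{6}$$

**Lemma 3 (Separation).** For small $\varepsilon_2$, the following holds for each $k\le m$. Let $s'\le s\le t$ lie in $I$, with $|s-r_k|\le\varepsilon_2$ and $t\le r_{k+1}+\varepsilon_2$. Let $s'$ be within $\varepsilon_2$ of $[0,r_1]\cup\{r_2,\dots,r_k\}$. If $|a-A_k|\le\varepsilon_2$, then
$$a\cdot\min\{1,a^*(s',t)\}\le a^*(s',s)-\varepsilon_2 .$$

*Proof.* By compactness it suffices to prove strict inequality when $\varepsilon_2=0$.

If $k=1$, then $A_1a^*(s',t)\le a(s',r_1)-A_1\varepsilon_1$ by definition.

If $k\ge2$ and $s'=r_k$, then (1) bounds the left side by $A_k^2<A_k$.

If $k\ge2$ and $s'\le r_{k-1}$, it suffices to show $a^*(s',r_k)>A_k$. Since $s'<\beta r_k$, (2) gives $a(s',r_k)>A_k$. If $a^*(s',r_k)<\min\{1,a(s',r_k)\}$, then $k=2$, and (5) gives $\ell(r_2)\sqrt{1-a^{*2}}<\lambda\le h(r_2)$. Hence $a^*>A_2$. ∎

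Call a number within $\varepsilon_2$ of some $A_k$ an *admissible height*. Since $1-A_1^2>\lambda^2$, we may assume that admissible heights lie in a compact subset of $(0,1)$ and satisfy $\mu(a)\ge1/n$.

Choose $\varepsilon_3$ so that $a^*(s,t)=a(s,t)$ and $|a(s,t)-A_k|\le\varepsilon_2$ whenever $s$ is within $\varepsilon_3$ of $r_k$ and $t$ is within $\varepsilon_3$ of $r_k$ or $r_{k+1}$.

### 4.2 The Deterministic Trajectory

On $I$, let $f$ be the unique continuous solution of the Volterra equation
$$f(t)=\int_{s<t}\mu(a(s,t))\,N(ds),\qquad N(ds)=e^{-f(s)}\Lambda(ds).$$
The measure $N$ is the predicted intensity of selected points.

The next lemma constructs closed *windows* $J_k$ with endpoints $r_k\pm O(w)$. It does so for $k\le m$, and for $k=m+1$ if $r_{m+1}<\infty$. The *gap* $\Gamma_k$ is the part of $I$ between $J_k$ and $J_{k+1}$, or beyond $J_k$ if there is no next window.

Let $\hat J_1$ be $J_1$ extended leftward to $r_1-\varepsilon_3$. Put $\hat J_k=J_k$ for $k\ge2$ and $\hat J_0=\emptyset$. Define
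$$\mathcal M(t)=(\hat J_{k-1}\cup\hat J_k)\cap[0,t)\quad\text{for }t\in\hat J_k,\ k\le m,$$
and $\mathcal M(t)=\emptyset$ for $t<r_1-\varepsilon_3$.

**Lemma 4 (Bursts).** The windows can be chosen so that, for $k\le m$:

(a) $N(J_k)\approx D_k$, and $f\le1/2$ to the left of $J_1$.

(b) $\int_{J_k}\mu\big(\max\{a(s,t),A_k-\varepsilon_2\}\big)N(ds)\ge d^2$ for $t\in\Gamma_k$.

(c) $\int_{J_k}\mu(A(s))N(ds)=O(d\log d)$.

(d) $\int_{s<t,\ s\notin\mathcal M(t)}\mu(a^*(s,t))N(ds)\le e^{-cd}$ wherever $\mathcal M(t)$ is defined.

*Proof.* **Upper bounds.** Let $Q$ be an interval of length $1/d$ within $O(w)$ of $r_k$. Let $\mu_Q$ be the minimum of $\mu(a(s,t))$ on $Q^2$. On $Q$ we have $N(dt)\le e^{-\mu_QN(Q\cap[0,t])}\Lambda(dt)$. Integrating gives $\mu_QN(Q)\le\log(1+n)$. Also $\mu_Q=\Theta(\mu(A(s)))\approx1/D_k$ for $s\in Q$. This proves (c) and the upper bound in (a) for any choice of windows.

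We now build the windows from left to right. At stage $k$ we first find a *core*: an interval within $O(w)$ of $r_k$, starting at the left end of $J_k$, with $N$-mass at least $d^{-C}D_k$.

**The first core.** Lemma 1 and $h'(r_1)>0$ give $f(t)\le1/2$ for $t\le r_1-Cw$. So $[r_1-(C+1)w,\,r_1-Cw]$ is a core.

The strict inequality in Lemma 1 keeps $\ell(s)\sqrt{(1-a^2)_+}$ below $(1-c)\lambda$ when $s\le r_1-\varepsilon_3$ and $s\le t\le r_1+O(w)$. This proves (d) for these $t$. Here and below, replacing $a$ by $a^*$ adds at most $e^{-cd}$, by (5) and because $\ell(t)>\lambda$ near each $r_k$.

**Later cores.** Let $k\ge2$ and $t=r_k+O(w)$. Each of the following contributes at most $e^{-cd}$ to $f(t)$.

- Earlier gaps, whose $N$-mass is at most $ne^{-d^2}$ by (b).
- Each $\hat J_j$ with $j\le k-2$. Its mass is at most $d^CD_j$, and on it $a(s,t)\ge a(r_j,t)-O(w)\ge A_j+c$ by (1).
- The radii below $r_1-\varepsilon_3$. Their mass is at most $e^{-cd}D_1$, and on them $a(s,t)\ge a(r_1,t)\ge A_1-O(w)$.

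This proves (d).

By (1), $a(r_{k-1},t)-A_{k-1}$ has a simple zero at $t=r_k$ and is positive beyond it. Thus, for large $C$, the contribution of $\hat J_{k-1}$ is at most $1$ on $Q=[r_k+Cw,\,r_k+(C+1)w]$.

Consider the interval from the left end of $J_k$ to the right end of $Q$. On it, $\mu(a(s,t))\le d^{C'}/D_k$. Either its mass is at least $d^{-C'}D_k$, or $f\le3$ on $Q$. In the second case,
$$N(Q)\ge e^{-3}\Lambda(Q)\approx(\ell(r_k)/\lambda)^d\ge D_k .$$
So this interval is a core.

**Gaps.** For $s$ in the core and $t\in I\cap[r_k+C''w,\,r_{k+1}-C''w]$, (1) gives
$$a(s,t)\le A_k-(cC''-O(1))w .$$
For large $C''$, the core alone therefore gives (b). End $J_k$ at $r_k+C''w$ and start $J_{k+1}$ at $r_{k+1}-C''w$. ∎

### 4.3 Martingale Concentration

Put $L=9\log(1/\lambda)$. The *tracked radii* are
$$\mathcal T=\{t\in I:\ t\le\max J_m,\ f(t)\le Ld\}.$$
They avoid all gaps.

Until Section 4.5 we study an auxiliary process. Its input is a Poisson process of intensity $\Lambda\otimes\sigma$ on $\mathcal T\times S^{d-1}$, and it prunes with $a^*$. Let $U_t$ be the set of $\theta$ such that no selected point of smaller radius blocks $(t,\theta)$. For $r\le t$, define
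$$F_r(t,\theta)=\int_{\mathcal T\cap[0,r]}\sigma\big(U_s\cap\mathrm{Cap}(\theta,a^*(s,t))\big)\,\Lambda(ds),$$
$$W_r(t,\theta)=e^{F_r(t,\theta)}\,\mathbf 1\{(t,\theta)\text{ is unblocked at time }r\}.$$
Since $F_r$ is the integrated rate of blocking, $W_r$ is a martingale in $r$ with mean one.

Put $\sigma^t_r=W_r(t,\cdot)\sigma$ and $\sigma^t=\sigma^t_t$. On $U_t$, put $v_t=F_t(t,\cdot)-f(t)$. Selected points then arrive at tracked radii with intensity
$$e^{-v_s(\omega)}\,\sigma^s(d\omega)\,N(ds).\tag{7}$$
Let $\tau=\inf\{t\in\mathcal T:\sup_{U_t}|v_t|>1\}$, with $\inf\emptyset=\infty$.

Call $\mathrm{Cap}(\theta,a)$ *clear at $s$* if $a\langle\theta,\omega\rangle\le a^*(s',s)-\varepsilon_2$ for every selected $(s',\omega)$ with $s'<s$. Lemma 3 has this consequence:

> **(∗)** If $s\in\hat J_k$, $t\in I\cap[s,\,r_{k+1}+\varepsilon_2]$, $\theta\in U_t$ and $|a-A_k|\le\varepsilon_2$, then $\mathrm{Cap}(\theta,a)$ is clear at $s$.

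**Lemma 5 (Regularity).** Let $\zeta=n^{-4}$ and $\eta=e^{-cd}$, with $c>0$ sufficiently small. With probability at least $1-n^{-3}$, every $t\in\mathcal T$ with $t\le\tau$ satisfies:

(R1) $\sigma^t(B)\le(1+\eta)\sigma(B)+\eta\zeta$ for every intersection $B$ of two caps.

(R2) $\sigma^t(B)\ge(1-\eta)\sigma(B)$ if $B$ is the whole sphere, or a cap of admissible height that is clear at $t$.

*Proof.* Take a net of mesh $e^{-d^2}$ for $t\in\mathcal T$ and the cap parameters, rounding $t$ upward. It has $e^{O(d^3)}$ elements. Stop the process at $\tau$, or earlier if one of the following occurs:

1. More than $2n$ points have arrived.
2. Some $F_r(t,\theta)$ with $t\in\mathcal T$ reaches $7Ld$.
3. For some net element, $\sigma^t_r(B)-\sigma(B)$ reaches $\eta(\sigma(B)+\zeta)/2$.

Until then, $\sigma^t_r(B)$ is $e^{O(d)}$-Lipschitz in $t$ and the cap parameters. So (R1) holds for every $\sigma^t_r$ up to the stopping time.

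Event 1 has probability $e^{-\Omega(n)}$. Lemma 4(d) gives $\int_{s<t}\mu(a^*(s,t))N(ds)\le Ld+1$ for tracked $t$. With (7) and (R1), this yields $F_r\le2e(Ld+1)+1$, which excludes event 2.

For event 3, fix a net element and put $Y_r=\sigma^t_r(B)$ and $Y^*=\sigma(B)+\zeta$. The martingale $Y$ jumps only downward. By (7), its predictable quadratic variation is at most
$$e\int N(ds)\iint_{B\times B}\sigma^s\big(\mathrm{Cap}(\theta,a^*)\cap\mathrm{Cap}(\theta',a^*)\big)\,\sigma^t_s(d\theta)\,\sigma^t_s(d\theta'),$$
where $a^*=a^*(s,t)$ and $s$ ranges over tracked radii before the stopping time.

Choose a constant $\delta>0$ with $e^{7Ld}\delta^{d-1}\le\zeta^2$. Pairs with $\|\theta-\theta'\|<\delta$ have total weight at most $2Y^*\zeta^2$, and their integrand is at most $2\mu(a^*)+\zeta$.

For other pairs, the intersection lies in a cap of height $a^*/\sqrt{1-\delta^2/4}$. By (R1) and Lemma A1, their integrand is at most $2e^{-c'd}\mu(a^*)+\zeta$. Their total weight is at most $4Y^{*2}$.

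The variation is thus at most $e^{-c_1d}Y^{*2}$, with $c_1>0$ independent of $\eta$. Take $\eta\ge e^{-c_1d/3}$. Lemma A2 bounds the probability of event 3 for this element by $\exp(-\Omega(e^{c_1d/3}))$. A union bound proves (R1).

For (R2), fix a net cap $\mathrm{Cap}(\theta,a)$ of admissible height. Call a selected $(s,\omega)$ *large* if $a\langle\theta,\omega\rangle>a^*(s,t)-\varepsilon_2/2$. By (R1) and Lemma A1(c), all other selected points cause jumps of size at most $e^{-c_1d}Y^*$, after decreasing $c_1$ if necessary.

Before the first large point, $Y-Y_0$ is at least the compensated sum of these small jumps, since the omitted drift is nonnegative. Apply Lemma A2 to the negative of that sum. It shows that $Y\ge Y_0-\eta Y^*/4$ throughout this period, with the same failure probability. If a cap is clear at $t$, its net approximation has no large point before $t$.

For the whole sphere every jump is small, because $a^*$ is bounded away from zero. ∎

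### 4.4 Stability of the Trajectory

A direct Gronwall argument would multiply the error $\eta$ by $e^{\Theta(Ld)}$, which is too much. The next lemma loses only $e^{o(d)}$, because averaging over a cap is nearly a positive semidefinite operator.

**Lemma 6 (Stability).** On the event of Lemma 5, $|v_t|\le\eta^{1/4}$ on $U_t$ for all $t\in\mathcal T$. In particular, $\tau=\infty$.

*Proof.* We may assume that $\eta$ exceeds both $1/n$ and the bound in Lemma 4(d). Fix $\bar t\le\tau$, let $V$ be the supremum of $|v_t|$ over $U_t$ and tracked $t\le\bar t$, and suppose $V\le1$. We first prove
$$V\le e^{o(d)}(\sqrt\eta+V^2).\tag{8}$$

Let $\nu_t(ds)=\mu(a(s,t))N(ds)$ on $\mathcal M(t)\cap\mathcal T$. Its mass is $f(t)-O(\eta)$ and at most $Ld$. For $s$ in this set, define
$$K_{st}(\theta,\omega)=\frac{\mathbf 1\{\langle\theta,\omega\rangle\ge a(s,t)\}}{\mu(a(s,t))},\qquad G_{st}=K_{st}\sigma^s .$$
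Kernels act on measures by integration, and on functions by integration against $\sigma$. By (R1), (R2) and (∗),
$$G_{st}\le1+2\eta\ \text{ everywhere},\qquad G_{st}\ge1-\eta\ \text{ on }U_t,\qquad\int G_{st}\,d\sigma\ge1-\eta.\tag{9}$$

By (7) and Lemma 4(d),
$$F_t(t,\cdot)=\int K_{st}(e^{-v_s}\sigma^s)\,\nu_t(ds)+O(\eta).$$
Define $u_t=-\int K_{st}(v_s\sigma^s)\,\nu_t(ds)$ on the whole sphere. Expanding the exponential gives
$$v_t=u_t+O\big(d(\eta+V^2)\big)\quad\text{on }U_t.\tag{10}$$

**Step 1: removing the random weights.** Fix $\theta$, and take $s'\in\mathcal M(s)\cap\mathcal T$. Put
$$\Delta(\xi)=\int K_{st}(\theta,\omega)K_{s's}(\omega,\xi)\,(\sigma^s-\sigma)(d\omega).$$
By (R1), $\Delta(\xi)\le\eta(K_{st}K_{s's})(\theta,\xi)+\eta$. Hence $\int\Delta_+\,d\sigma^{s'}=O(\eta)$. Since $\sigma^s$ is supported on $U_s$, (9) also gives
$$\int\Delta\,d\sigma^{s'}=K_{st}(G_{s's}\sigma^s)(\theta)-K_{st}G_{s's}(\theta)\ge(1-\eta)G_{st}(\theta)-1-2\eta .$$
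Therefore $\int|\Delta|\,d\sigma^{s'}\le O(\eta)+|1-G_{st}(\theta)|$. By the definition of $u_s$,
$$|K_{st}(u_s\sigma^s)-K_{st}u_s|=O(d)\big(\eta+|1-G_{st}|\big).$$
Combining this with (10), we obtain
$$u_t=-\int K_{st}u_s\,\nu_t(ds)+e_t.\tag{11}$$
By (9), $|1-G_{st}|=O(\eta)$ on $U_t$ and $\|1-G_{st}\|_2=O(\sqrt\eta)$ in $L^2(\sigma)$. So both $\sup_{U_t}|e_t|$ and $\|e_t\|_2$ are at most
$$E:=Cd^2(\sqrt\eta+V^2).$$

**Step 2: an $L^2$ bound.** To the left of $J_1$ the mass of $\nu_t$ is at most $1/2$, so $\|u_t\|_2\le2E$ there.

Cut the windows into $O(\sqrt d\log d)$ intervals of length at most $d^{-3/2}$. Consider one such interval $Q$, with left end $t_0$. Let $\Pi=\Pi_{A(t_0)}$ be the Poisson operator of Lemma A3, and put
$$x(t)=\mu(A(t_0))\,N(\mathcal T\cap[t_0,t]).$$
For $s,t\in Q$, Lemmas A1 and A3 give
$$\frac{\mu(a(s,t))}{\mu(A(t_0))}=1+O(d^{-1/2}),\qquad\|K_{st}-\Pi\|_{2\to2}=O(d^{-1/2}).$$

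Let $M_Q$ bound $\|u_s\|_2$ before $Q$. On $Q$, equation (11) becomes
$$u_t+\int_{t_0}^t\Pi u_s\,dx(s)=g_t,\qquad\|g_t\|_2\le E+LdM_Q+O(d^{-1/2})\int_{t_0}^t\|u_s\|_2\,dx(s).$$
Its solution is
$$u_t=g_t-\int_{t_0}^t\Pi e^{-(x(t)-x(s))\Pi}g_s\,dx(s).$$
Since $0\preceq\Pi\preceq1$, we have $\|\Pi e^{-x\Pi}\|\le\min\{1,1/x\}$.

Write $x_Q$ for the total increase of $x$ on $Q$. Lemma 4(c) gives $\sum_Qx_Q=O(d\log d)$, so $\|u_t\|_2\le O(\log d)\sup_{s\le t}\|g_s\|_2$. Gronwall's inequality now yields
$$\sup_Q\|u_t\|_2\le d^2(E+M_Q)\exp\big(O(x_Qd^{-1/2}\log d)\big).$$
Multiplying over the intervals gives
$$\sup_t\|u_t\|_2\le e^{O(\sqrt d\log^2d)}E.\tag{12}$$

**Step 3: a pointwise bound.** By (R1), $K\sigma^s\le2$ for every normalized cap kernel $K$ of admissible height. So (10), (11) and (12) imply
$$\int|v_s|\,d\sigma^s\le O(E)+2Ld\sup_{s'}\|u_{s'}\|_2\le e^{o(d)}E.\tag{13}$$

By (10), on $U_t$ we have $|v_t|\le\int K_{st}(|v_s|\sigma^s)\,\nu_t(ds)+E$. Iterate this $j=\lceil C\log d\rceil$ times. The accumulated error is $e^{O(\log^2d)}E$. The remaining term integrates $|v_{s_j}|\sigma^{s_j}$ against kernels
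$$K_1\sigma^{s_1}K_2\cdots\sigma^{s_{j-1}}K_j,$$
with total weight at most $(Ld)^j$. Here each intermediate variable is integrated against the measure shown.

By (R1), $K_i\sigma^{s_i}K_{i+1}\le2K_iK_{i+1}+1$ pointwise. By induction, the displayed kernel is at most $4^j(K_1\cdots K_j+1)$.

For large $C$, the product of the $j$ heights is at most $1/d$. Lemma A3 then gives $K_1\cdots K_j\le e^{O(\log^2d)}$ pointwise. Together with (13), this proves (8).

**Step 4: closing the estimate.** Suppose $V\le\eta^{1/4}$ up to $\bar t$, as holds at $\bar t=\min I$. The interval $(\bar t,\bar t+n^{-3}]$ has $\Lambda$-mass at most $\eta$.

For a tracked $t$ in this interval, discard the contributions of $s>\bar t$ to $F_t$ and $f(t)$. The derivation of (10) then uses only earlier radii, and gives $|v_t|=O(d\eta^{1/4})$. So $\tau\ge\bar t+n^{-3}$, and (8) improves the bound to $e^{o(d)}\sqrt\eta\le\eta^{1/4}$. Induction finishes the proof. ∎

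### 4.5 The Shell Theorem

**Theorem 1.** Let $\alpha>1$ and $\lambda^2+\beta^2<1$. There are $c,C>0$ such that a given vertex $p$ of the untruncated SNG has the following properties with probability at least $1-n^{-c}$.

1. It has $\approx D_1$ out-neighbors of radius at most $r_1+Cw$. For $1\le k\le m$, it has $\approx D_k$ out-neighbors of radius within $Cw$ of $r_k$.
2. For $1\le k\le m$, it has no out-neighbor of radius in $(r_k+Cw,\ r_{k+1}-Cw)$.
3. It has at most $n^{-c}D_m$ further out-neighbors.

In particular, its out-degree is $(1-A_1^2)^{-d/2}$ up to a factor $(\log n)^{O(1)}$.

*Proof.* Start with the auxiliary process, on the event of Lemma 5. By (7) and Lemmas 5 and 6, the number of selections in $J_k$ has compensator $(1+o(1))N(J_k)$. By Lemma A2, the count is $\approx D_k$ outside an event of probability $n^{-3}$. The input to the left of $J_1$ has size at most $d^CD_1$, with the same probability.

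Now add the independent Poisson points whose radii $t\in I$ are untracked and lie before $J_{m+1}$. If $r_{m+1}=\infty$, add all untracked radii in $I$. Such a $t$ lies in a gap, or lies in a window and has $f(t)>Ld$.

Suppose $\theta\in U_t$. In the first case, apply (∗) and (R2) to the caps of Lemma 4(b). In the second case, apply them to the caps $\mathrm{Cap}(\theta,a(s,t))$ with $s\in\mathcal M(t)$. Untracked $s$ contribute at most $ne^{-Ld}$ to the corresponding deterministic integrals. In both cases, (7) and Lemma 6 give $F_t(t,\theta)\ge Ld/2$.

Since $\mathbb EW_t(t,\theta)=1$, the probability that $\theta\in U_t$ and the event of Lemma 5 holds is at most $e^{-Ld/2}$. We have $ne^{-Ld/2}\le n^{-3}$. Thus all added points are blocked, and change nothing, except with probability $O(n^{-3})$.

On $\mathcal E$, pruning with $a^*$ is the true SNG rule. So for Poisson input, the event that $\mathcal E$ holds and claim 1 or 2 fails has probability $O(n^{-3})$. Conditioning on exactly $n-1$ points costs a factor $O(\sqrt n)$. With (6), this proves claims 1 and 2.

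For claim 3 we may assume $r_{m+1}<\infty$. If $A(r_{m+1})>0$, then $h(r_{m+1})<\lambda$, and so $r_{m+1}>1$. The expected number of data points beyond $r_{m+1}-Cw$ is at most
$$d^{O(1)}(\ell(r_{m+1})/\lambda)^d\le d^{O(1)}\big(1-A(r_{m+1})^2\big)^{-d/2}\le n^{-2c}D_m ,$$
and Markov's inequality applies.

If $A(r_{m+1})\le0$, then by (1) the remaining selected directions have pairwise inner products at most $O(w)$. By Lemma A4 there are $e^{o(d)}$ of them. ∎

For example, $\alpha=1.2$ and $\lambda=0.1$ give three shells. Their angles are about $8^\circ$, $25^\circ$ and $78^\circ$, and their sizes are about $n^{0.120}$, $n^{0.113}$ and $n^{0.044}$. For fixed $k$, as $\lambda\to0$,
$$\frac{r_{k+1}}{r_k}\to\frac{\alpha^2}{\alpha^2-1},\qquad D_k^{1/d}\to\frac{2\alpha^2}{\sqrt{4\alpha^2-1}} .$$
The degree exponent tends to $1$ as $\lambda^2+\beta^2\to1$ with $\lambda$ fixed. Hence a bound $O(n^{2/3+\epsilon})$ cannot hold uniformly in the dimension.

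### 4.6 Optimality among Navigable Graphs

**Theorem 2.** Under the same assumptions, with probability $1-o(1)$, a given vertex $p$ has out-degree at least $d^{-C}D_1$ in every $\alpha$-navigable graph on $P$.

*Proof.* Let $t_0=r_1-C'w$. For large $C'$, we have $\Lambda([0,t_0])\,\mu(A(t_0))\le1$. By Lemma 1, a point of radius at most $t_0$ then has a nonempty lune with probability at most $1/d$. So, with probability $1-o(1)$, there are $\approx D_1$ data points of such radius with empty lunes.

Let $x=(t,\theta)$ be one of them, and let a data point $y=(s,\omega)$ block it. Then $s\ge t$, so (2) gives
$$\langle\theta,\omega\rangle\ge a(s,t)\ge A(t)\ge A(t_0).$$
For each $y$, the number of other data points with radius at most $t_0$ and direction in $\mathrm{Cap}(\omega,A(t_0))$ is binomial with mean at most $1$. With probability at least $1-n/d!$, all these numbers are below $d$. Each edge out of $p$ therefore serves at most $d$ of the targets. ∎

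## 5 Search Bounds

Put
$$R^*=(2-\lambda^2)^{d/2},\qquad\alpha^*=\Big(1+\sqrt{\tfrac{1-\lambda^2}{2-\lambda^2}}\Big)^{1/2}.$$
Lu [8] showed that $R^*$ is the critical degree for greedy search from every entry point, and that nearest neighbor graphs attain it. We determine when the SNG attains it.

**Theorem 3.** Fix $\epsilon>0$, and let $q$ be uniform and independent of $P$. For the SNG truncated at $R\le\infty$, the following hold with probability $1-o(1)$.

(a) If $\alpha>\alpha^*$ and $R\ge n^\epsilon R^*$, greedy search from every entry point reaches the nearest neighbor of $q$ in $O(1)$ moves.

(b) If $\alpha<\alpha^*$ or $R\le n^{-\epsilon}R^*$, greedy search stops immediately at each of the $\lfloor n^c\rfloor$ points nearest to $q$, for some $c>0$.

*Proof.* Let $\chi_0=\arcsin\lambda$, $\psi^*=\arccos(1-\lambda^2)$ and $r^*=\tan(\psi^*/2)$. Then $R^*=(\ell(r^*)/\lambda)^d$. Putting $z=\lambda^2/2$ in (4) shows that $\lambda-h(r^*)$ has the sign of $\alpha-\alpha^*$.

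Let $B$ be the cap of angle $\xi=\chi_0+\epsilon'$ around $q$. With probability $1-o(1)$, it contains $e^{\Theta(\epsilon')d}$ data points, all at angle at least $\chi_0-\epsilon'$ from $q$. Their directions from $q$ are independent and uniform. Hence, given $\gamma>0$ and then sufficiently small $\epsilon'$, all their pairwise angles lie in $\psi^*\pm\gamma$ with probability $1-o(1)$.

**Part (a), inside $B$.** Choose $\bar\psi\in(\psi^*,\pi/2)$ with $h(\tan(\bar\psi/2))<\lambda$ and $n\sin^d\bar\psi\le n^{\epsilon/2}R^*$. By Chernoff's bound, truncation removes no edge of angle at most $\bar\psi$.

By Lemma 1, the lune of a pair at such an angle contains at most $e^{-c_2d}$ points in expectation, with $c_2>0$ independent of $\epsilon'$. For small $\epsilon'$, a union bound shows that $P\cap B$ induces a complete directed graph. We also require $\cos^2\xi>\cos\bar\psi$.

**Part (a), outside $B$.** It remains to find a constant $\delta>0$ such that every $p$ at angle $\chi>\xi$ from $q$ has an out-neighbor within angle $\chi-\delta$ of $q$.

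Let $o$ lie on the geodesic from $p$ to $q$, at angle $\xi$ from $p$. Fix $\varphi\in(\chi_0,\xi)$. Let $\omega(x)$ be the normalized component of $x$ orthogonal to $p$ and $q$. For a small constant $\gamma'$, put
$$\Omega=\{x:\ \|x-(o\cos\varphi+\omega(x)\sin\varphi)\|\le\gamma'\}.$$
Since $\sin\varphi>\lambda$, the expected number of data points in $\Omega$ is exponentially large.

We have $\cos\varphi\cos\xi>\cos\bar\psi$, and $\cos\varphi\cos(\chi-\xi)>\cos\chi$ for all $\chi\in[\xi,\pi]$. So for small $\gamma'$ and $\delta$, the set $\Omega$ lies within angle $\bar\psi$ of $p$ and within angle $\chi-\delta$ of $q$.

Suppose $y$ blocks $x\in\Omega$ and $\langle y,\omega(x)\rangle\le\gamma'$. Blocking means $\langle x,y\rangle\ge\langle x,p\rangle+\beta(1-\langle x,p\rangle)$. Therefore
$$\cos\varphi\,\langle o,y\rangle\ge\cos\varphi\cos\xi+\beta(1-\cos\xi)-O(\gamma').$$
For small $\gamma'$ and $\delta$, the point $y$ is within angle $\xi-\delta$ of $o$, and hence within angle $\chi-\delta$ of $q$.

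Consequently, if $p$ lacks the required out-neighbor, every data point $x\in\Omega$ has a data point $y\notin\Omega$ in its lune with $\langle y,\omega(x)\rangle>\gamma'$.

Fix large integers $j$ and $M>2j/\gamma'^2$. With probability $1-n^{-2}$, there are $M$ data points in $\Omega$ whose directions $\omega_i$ satisfy $|\langle\omega_i,\omega_{i'}\rangle|\le1/M$ for $i\ne i'$. To see this, choose greedily among $d$ points of $\Omega$; each trial fails with conditional probability at most $e^{-cd}$.

The Gram matrix of the $\omega_i$ has norm at most $2$. So each $y$ has $\langle y,\omega_i\rangle>\gamma'$ for at most $2/\gamma'^2$ indices. Failure at $p$ thus requires $j$ data points outside $\Omega$ in the union of the $M$ lunes. Given the points in $\Omega$, this has probability at most $(2Me^{-c_2d})^j\le n^{-2}$ for large $j$. A union bound over $p$ proves (a).

**Part (b).** If $\alpha<\alpha^*$, then $r_1<r^*$, so $D_1$ is polynomially smaller than $R^*$. Under either hypothesis, Theorem 1 or the truncation gives $c_3>0$ such that a given vertex has degree above $n^{-c_3}R^*$ with probability at most $n^{-c_3}$. For small $\epsilon'$, no such vertex lies in $B$, with probability $1-o(1)$.

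Fix an edge of angle $\psi\in\psi^*\pm\gamma$. The probability over $q$ that both ends lie in $B$ is at most
$$\Big(1-\frac{\cos^2\xi}{\cos^2(\psi/2)}\Big)^{d/2}=\frac{e^{O(\gamma+\epsilon')d}}{nR^*}.$$
The remaining vertices have at most $n^{1-c_3}R^*$ edges in total. For small $\gamma$ and $\epsilon'$, it follows that $P\cap B$ spans no edge, with probability $1-o(1)$. No point of $B$ then has an out-neighbor closer to $q$. ∎

## 6 Choosing the Truncation Parameter

**Corollary 4.** Assume $\lambda^2+\beta^2<1$, and fix $p$ and $\epsilon>0$. The following hold with probability $1-o(1)$.

1. If $R\ge d^CD_1$, truncation removes no edge of $p$.
2. If $R\le n^{-\epsilon}D_1$, all edges of $p$ have radius below $r_1$, and they include all but $o(R)$ of its $R$ nearest neighbors.

*Proof.* Claim 1 follows from Theorem 1. For claim 2, choose $t$ with $\Lambda([0,t])=dR$. Then $t\le r_1-c$. With probability $1-o(1)$, at least $2R$ points have radius at most $t$. By Lemma 1, the expected number of them with a nonempty lune is at most $dRe^{-cd}=o(R)$. ∎

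The two parameters therefore have separate roles. The factor $\alpha$ sets the degree $D_1$ at which pruning begins to act and long edges appear. Exact greedy search from every entry point requires both $D_1$ and $R$ to reach $R^*$ on the exponential scale.

Any $\alpha>\alpha^*$ with $R=n^\epsilon R^*$ gives exact search with $O(R)$ distance evaluations. Since $\alpha^*<\sqrt{1+1/\sqrt2}<1.3066$, the choice $\alpha=1.31$ works for every $\lambda$. Above the threshold, the required exponent of $R$ does not depend on $\alpha$. This differs from the rule $R\propto\log n/\alpha^2$ of [9], which is derived from a model of construction cost.

## 7 Related Work

**Degree of pruned graphs.** The martingale view of SNG pruning, and the proposal to apply Wormald's differential equation method [14] to it, are due to Ma et al. [9]. Indyk and Xu [6] bound the degree through the doubling dimension and the aspect ratio. Khanna, Padaki and Waingarten [7] construct inputs on which the rule with $\alpha=1$ is a factor $\Omega(n/\log n)$ denser than optimal. Diwan et al. [4] give nearly matching worst-case bounds around $\sqrt n$ for $1$-navigable graphs. We know of no earlier determination of the shells or of the degree for $\alpha>1$.

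**Search on random data.** Prokhorenkova and Shekhovtsov [11] analyze search on threshold graphs. Lu [8] proves the sharp threshold $R^*$, including a lower bound for arbitrary graphs. The case $R\le n^{-\epsilon}R^*$ of Theorem 3(b) is a special case of that bound, and the split into a final cap and an approach phase also appears there. The new content of Theorem 3 is the threshold in $\alpha$ and success in the presence of pruning. Faghfoor Maghrebi, Eslami and Dayan [5] establish sublinear power laws for search cost on SNG-type indexes.

**Random greedy processes.** Each later shell resembles a random greedy spherical code. Bennett and Bohman [2] obtain lower bounds for random greedy independent sets by following an initial part of the process. Lemma 5 borrows an idea from Campos, Jenssen, Michelen and Sahasrabudhe [3]: one-sided concentration needs control only of pairwise overlaps.

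## 8 Conclusions

On random spherical data in logarithmic dimension, $\alpha$-pruning creates discrete shells, is nearly as sparse as $\alpha$-navigability permits, and has an explicit threshold for exact greedy search.

The degree results concern almost all vertices. They do not determine the maximum degree, since Lemma 2 does not cover a vertex with an unusually close neighbor. All results are asymptotic and concern the construction that scans every candidate. The regime $d=o(\log n)$, nonuniform data and incremental construction remain open here.

## Appendix A. Standard Lemmas

**Lemma A1 (Caps).**

(a) For $a\in[0,1]$ and $\delta\in(0,1)$, we have $\mu(a)\le(1-a^2)^{(d-1)/2}$ and $\mu(a+\delta)\le(1-\delta^2)^{(d-3)/2}\mu(a)$.

(b) On compact subsets of $(0,1)$, we have $\mu(a)=\Theta(d^{-1/2})(1-a^2)^{d/2}$ and $-\mu'/\mu=\Theta(d)$.

(c) If $a\ge0$ and $a\langle\theta,\omega\rangle\le a'-\varepsilon$, then
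$$\sigma\big(\mathrm{Cap}(\theta,a)\cap\mathrm{Cap}(\omega,a')\big)\le e^{-c(\varepsilon)d}\mu(a).$$

*Proof.* Parts (a) and (b) are standard consequences of the coordinate density, which is proportional to $(1-x^2)^{(d-3)/2}$. For (c), take a uniform point of the first cap. Outside an exponentially unlikely event, its $\theta$-coordinate is below $a+\varepsilon/2$, and its orthogonal part has inner product below $\varepsilon/2$ with $\omega$. ∎

**Lemma A2 (Freedman's inequality).** Let $Y$ be a compensated integral against a point process with continuous compensator. Suppose $Y_0=0$ and all jumps are at most $\kappa\ge0$. Then
$$\Pr\big(\exists r:\ Y_r\ge x,\ \langle Y\rangle_r\le v\big)\le\exp\Big(-\frac{x^2}{2(v+\kappa x)}\Big).$$

No lower bound on the jumps is needed. The inequality follows from the supermartingale $\exp\big(uY-u^2\langle Y\rangle/(2-2u\kappa)\big)$ with $u=x/(v+\kappa x)$.

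**Lemma A3 (Poisson kernel).** For $0<a<1$, the kernel
$$\Pi_a(\theta,\omega)=\frac{1-a^2}{\|a\theta-\omega\|^d}$$
acts on spherical harmonics of degree $j$ as multiplication by $a^j$. Hence $0\preceq\Pi_a\preceq1$ and $\Pi_a\Pi_{a'}=\Pi_{aa'}$. Pointwise, $\Pi_a\le(1-a)^{-d}$.

Let $K_a$ be the normalized cap kernel of height $a$. For $a,a'$ in a compact subset of $(0,1)$,
$$K_a\le C\sqrt d\,\Pi_a\ \text{ pointwise},\qquad\|K_a-\Pi_{a'}\|_{2\to2}=O\big(d^{-1/2}+|a-a'|\big).$$

*Proof.* The first paragraph is classical. On the cap, $\|a\theta-\omega\|^2\le1-a^2$, and Lemma A1(b) gives the pointwise comparison.

By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, the $j$th eigenvalue of $K_a$ is $\mathbb E\,\Xi^j$, where $\Xi=X+i\sqrt{1-X^2}\,Z$. Here $X$ is a coordinate on $S^{d-1}$ conditioned to be at least $a$, and $Z$ is an independent coordinate on $S^{d-2}$.

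We have $|\Xi|\le1$, and Lemma A1(a) gives $\mathbb E|\Xi-a|=O(d^{-1/2})$. Finally, $|\Xi^j-a'^j|\le|\Xi-a'|/(1-a')$ for every $j$. ∎

**Lemma A4 (Rankin [12]).** For fixed $\gamma\in(0,1)$, a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\gamma$ has size at most $(1-\gamma)^{-d/2}e^{o(d)}$.

## Appendix B. Proof of Lemma 2

Write $b=b(r_1)\in(-1,1)$, and put
$$S^2=1-A_1^2=\frac{(1-b)(3+b)}4,\qquad g=\frac{\ell(s)}{\ell(r_1)},\qquad H=\frac{\ell(t)}{\ell(r_1)}.$$
Since $\lambda=\ell(r_1)S$, we have $g\in[S,1]$. We must show $gH\sqrt{1-\kappa(s)^2}<S^2$.

As $g^2\ge S^2>-b$, inequality (3) gives
$$g^2(1-\kappa(s)^2)\le\frac{(1-g^2)(g^2-b^2)}{(1+b)^2}\le\frac{(1-b)^2}{4}.$$
It therefore suffices to prove $H<H_0:=(3+b)/2$. Suppose instead that $H\ge H_0$.

Put $\rho=s/r_1$, $y=t/r_1$, $X=\rho^{-2}-1$ and $z=r_1^2/(1+r_1^2)<1/2$. Then
$$\frac1g=\frac{1-z}{\rho}+z\rho,\qquad\frac1H=\frac{1-z}{y}+zy,\qquad\beta=b+z(1-b),\qquad\frac{b(s)}{\rho^2}=b+\beta X .$$
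The arithmetic–geometric mean inequality gives
$$1-2z\ge\sqrt{1-H^{-2}}.\tag{14}$$
Since $g^{-2}-1=X\big((1-z)^2-z^2\rho^2\big)$ and $g\ge S$,
$$X(1-2z)\le\frac{(1+b)^2}{(1-b)(3+b)}.\tag{15}$$
The hypothesis $\kappa(s)\le a(s,t)$ reads
$$(1+b)\big(1/y+by+\beta Xy\big)\ge2(1+b+\beta X).$$
As $y\ge1$ and $by\le1$, we have $1/y+by\le1+b$. Hence
$$\beta X\big((1+b)y-2\big)\ge1-b^2.\tag{16}$$

**Case 1: $b\le0$.** Here $\beta\le z(1-b)$, so (16) gives $X\ge1/(zy)\ge H$. By (14),
$$X(1-2z)\ge\sqrt{H_0^2-1}\ge\sqrt{1+b}.$$
This contradicts (15), whose right side is at most $(1+b)^2/3$.

**Case 2: $b>0$.** The assumption $H\ge H_0$ gives
$$0<z\le\frac{y/H_0-1}{y^2-1}.\tag{17}$$
Thus $H_0<y\le1/b$, and so $\Delta:=2-3b-b^2>0$. Also $z(y-1)\le(1/H_0-b)/(1+b)$. Therefore
$$\beta\big((1+b)y-2\big)\le\beta(y-1)\le(1-b)\big(1+z(y-1)\big)\le\frac{(1-b)(5+b)}{(1+b)(3+b)}.$$
Combining this with (15) and (16) gives
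$$1-2z\le\frac{5+b}{(1-b)(3+b)^2}=1-\frac{(2+b)\Delta}{(1-b)(3+b)^2}.\tag{18}$$

If $b\le1/3$, the right side is at most $0.72$. But (14) gives $1-2z\ge\sqrt5/3>0.74$, a contradiction.

If $b>1/3$, the bound in (17) increases for $1<y\le1/b$, since $y+1/y<10/3<2H_0$. So
$$z\le\frac{b\Delta}{(3+b)(1-b^2)}.$$
With (18), this gives $(2+b)(1+b)\le2b(3+b)$, that is, $\Delta\le0$. This contradiction completes the proof. ∎
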